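\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\bad}{\operatorname{bad}}
\newcommand{\gen}[2]{\langle #1\rangle_{#2}}

\title{Exactly Fair Correlation Clustering on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study correlation clustering of a weighted network whose vertices have colors, where every cluster must satisfy given bounds on its color proportions. The edges of the network are positive and every pair of vertices carries a negative weight $\lambda$. This is the form of correlation clustering used for community detection, and its vertex-weighted version is the complement of modularity.

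For any fixed number of colors and arbitrary bounds, we give a polynomial-time polylogarithmic approximation with no violation of fairness. We also show that a polylogarithmic loss is necessary, even for two colors in ratio $1:1$ on a union of paths, unless NP has quasi-polynomial algorithms. Under the same assumption, no polylogarithmic ratio is possible with unboundedly many colors.

The main tool is a rounding theorem. It turns a fractional clustering into clusters whose color counts are exactly nonnegative combinations of those of the fractional clusters. It also gives exactly fair algorithms for balanced partitioning and normalized cut.
\end{abstract}

\section{Introduction}

Chierichetti et al.~\cite{CKLV} call a clustering fair if every demographic group is properly represented in every cluster. Much of the data to which this requirement applies is a sparse network, such as a friendship or transaction graph. For such data the theory is thin. The guarantees for fair spectral clustering~\cite{KSAM}, for example, assume a stochastic block model.

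Ahmadi, Galhotra, Saha and Schwartz~\cite{AGSS} pointed out this lack of guarantees on arbitrary networks and proposed fair correlation clustering. Their algorithms satisfy the constraints exactly, but they need a complete unweighted signed graph, and they left general graphs open. Schwartz and Zats~\cite{SZ} later showed that on arbitrary signed graphs, minimizing disagreements under fairness has no finite approximation unless P${}={}$NP.

A network, however, usually comes with positive edges only. The standard way to apply correlation clustering to it is to put a negative weight $\lambda$ on all pairs, where $\lambda$ sets the resolution~\cite{GGVWZ}. The impossibility result does not cover these instances. Without fairness they have an $O(\log n)$-approximation. With exact fairness we know of no earlier nontrivial guarantee for all $\lambda$, even for two colors on a forest.

The obstacle is arithmetic. Suppose the network consists of components that are too expensive to cut, each with a surplus of red or blue vertices. A fair clustering must then partition the surpluses into small sets with sum zero, which contains \textsc{3-Partition}. Removing such sets greedily can leave a large remainder that cannot be split. Moving a few vertices to repair a nearly fair cluster can cost far more than the optimum. We show that this obstacle costs a polylogarithmic factor, and no more.

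\subsection{Contributions \& Roadmap}

The input is a graph $G=(V,E)$ on $n$ vertices with edge weights $w\ge0$, color classes $V_1,\dots,V_k$, positive integer vertex weights $\pi$ of total $M$, and a number $\lambda\geq0$. A set is \emph{fair} if its color counts satisfy a given system of homogeneous linear inequalities. A clustering is fair if all its clusters are. This covers exact proportions, the bounds on ratios between colors in~\cite{AGSS}, and arbitrary lower and upper bounds on the fraction of each color~\cite{BCFN}. We minimize
\[
\cost(\C)=\cut(\C)+\lambda\sum_{C\in\C}\pi(C)^2,
\]
where $\cut(\C)$ is the weight of the edges between clusters.

For $\pi\equiv1$, compare this with the weight of disagreements when every pair has negative weight $2\lambda$. The two are within a factor of $2$ if no single vertex is fair, as in both models of~\cite{AGSS}. For an unweighted graph with $\pi=\deg$ and $\lambda=1/(4|E|)$, the cost is $|E|\cdot(1-\text{modularity})$.

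Throughout, $L=O((k\log M)^{13})$. Our algorithms are deterministic and take time $M^{O(k)}$ times a polynomial in the input length. We call this \emph{efficient}. It is polynomial for fixed $k$ under both choices of $\pi$ above.

In Section~\ref{sec:general} we prove our main result.

\begin{theorem}\label{thm:main}
There is an efficient algorithm that outputs a fair clustering $\mathcal A$ such that, for every fair clustering $\C$,
\[
\cost(\mathcal A)\le O(\log n)\cdot\cut(\C)+L\cdot\lambda\sum_{C\in\C}\pi(C)^2 .
\]
\end{theorem}

Section~\ref{sec:warmup} is a warm-up. It shows how to split a collection of items into exactly equal shares, given a supply of \emph{switches} that correct small errors. Section~\ref{sec:trees} shows that the required switches can be found in any fractional clustering of a tree.

The same rounding applies to two other objectives. The \emph{normalized cut} of $\C$ is $\sum_{C\in\C}w(\delta(C))/\pi(C)$, where $\delta(C)$ is the set of edges leaving $C$. It is the objective that spectral clustering relaxes. In Section~\ref{sec:other} we prove:

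\begin{theorem}\label{thm:other}
There are efficient algorithms for the following tasks.
\begin{enumerate}
\item[(a)] Given $\sigma$, suppose some fair clustering $\C$ has all cluster weights at most $\sigma$. Find a fair clustering with cluster weights at most $L\sigma$ and cut $O(\log n)\cdot\cut(\C)$.
\item[(b)] Given $h$, suppose some fair clustering has $h$ clusters and normalized cut $\nu$. Find a fair clustering with at least $h/(L\log 2M)$ clusters and normalized cut $O(\log n)\cdot\nu$.
\end{enumerate}
\end{theorem}

Part (a) has content even when the cut is zero. Suppose $3m$ positive integers, polynomially bounded in $m$, can be split into triples of sum $\tau$. Represent each integer $x$ by a path with $3x$ red and $\tau$ blue vertices, and require ratio $1:1$. Then (a) splits the integers in polynomial time into sets of polylogarithmic size, each with average exactly $\tau/3$.

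In Section~\ref{sec:hard} we show that the approximability of the problem is $(\log n)^{\Theta(1)}$, and that the restriction on the number of colors is needed.

\begin{theorem}\label{thm:hard}
Let $G$ be an unweighted disjoint union of paths, let $\pi\equiv1$, and require all colors to be equally frequent in each cluster.
\begin{enumerate}
\item[(a)] With two colors, approximating the minimum cost within any constant is NP-hard. For some constant $\beta>0$, there is no polynomial-time $(\log n)^\beta$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$.
\item[(b)] If $k$ is part of the input, then for every $\varepsilon>0$ there is no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$.
\end{enumerate}
\end{theorem}

It also matters that \emph{all} pairs carry the negative weight. The LambdaCC objective~\cite{VGW} charges $1-\lambda$ for each cut edge and $\lambda$ only for each non-adjacent pair inside a cluster.

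\begin{theorem}\label{thm:cliques}
For every $\varepsilon>0$, fair LambdaCC with two colors in ratio $1:1$ and $\lambda$ part of the input is NP-hard to approximate within $n^{1-\varepsilon}$.
\end{theorem}

\section{Related Work}

Correlation clustering is due to Bansal, Blum and Chawla~\cite{BBC}, and it has an $O(\log n)$-approximation on general weighted graphs~\cite{CGW,DEFI}. Veldt, Gleich and Wirth~\cite{VGW} related it to modularity and sparsest cut. The version with a negative weight on all pairs is the LambdaPrime objective of Gan et al.~\cite{GGVWZ}.

The fair problem on complete unweighted graphs was introduced in~\cite{AGSS} and, independently, by Ahmadian et al.~\cite{AEKM}. Later work includes~\cite{FM,AN} and the $O(k^{3.81})$-approximation of Chakraborty et al.~\cite{CCDN} for exact proportions. In that setting, moving a vertex changes the cost by at most the sizes of the two clusters involved. This fails in ours. For general signed graphs, the positive results of~\cite{SZ} concern maximizing agreements.

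Fair normalized cut has been studied by spectral methods~\cite{KSAM,LWM}. The closest worst-case result is by Dinitz et al.~\cite{DSTV}. They use R\"acke's trees and dynamic programming to find a single cut that protects a given fraction of each of a constant number of groups. We solve our linear program with the same two tools. Our new step is the rounding to many clusters. Andreev and R\"acke~\cite{AR} met \textsc{3-Partition} in balanced partitioning and avoided it by relaxing the cluster sizes. In our problem the color proportions remain exact after the sizes are relaxed.

The rounding draws on several known ideas. Switches are a form of the absorbing method~\cite{RRS}. Pigeonholing subset sums and the Steinitz lemma are used in integer programming~\cite{ES,EW}. Lemma~\ref{lem:robust} uses a doubling argument like the one in Chang's covering lemma~\cite{Chang}. Lemma~\ref{lem:level} combines a bound on total sensitivity~\cite{LS} with iterated outlier removal~\cite{DV}. Lemma~\ref{lem:pack} uses the low-dimensional face argument of budgeted optimization~\cite{GRSZ}.

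\section{Preliminaries}

Logarithms are in base $2$. We assume $2\le k\le n$. We also assume that $V$ is fair, since otherwise no fair clustering exists. The \emph{profile} of $C\subseteq V$ is
\[
a(C)=\bigl(|C\cap V_1|,\dots,|C\cap V_k|,\pi(C)\bigr)\in\{0,\dots,M\}^{k+1}.
\]
The fairness inequalities define a convex cone $\mathcal K$ such that $C$ is fair if and only if $a(C)\in\mathcal K$.

Let $d$ be the least integer with $d\ge7\log M$ and $2^d>(2dM+1)^{k+1}$. Then $d=O(k\log M)$. We set $L=2^{19}d^{13}$.

For $X\subseteq\Z^{k+1}$, let $\gen Xr$ be the set of sums of at most $r$ elements of $X\cup-X$, with repetition allowed. For any set $A$ of profiles,
\begin{equation}\label{eq:count}
|\gen Ad|\le(2dM+1)^{k+1}<2^d .
\end{equation}
A list of vectors is \emph{dissociated} if its subset sums are distinct. By~\eqref{eq:count}, a dissociated list of profiles has fewer than $d$ members. A list \emph{generates} $p$ if $p$ is a combination of its members with coefficients in $\{-1,0,1\}$. If a dissociated list does not generate $p$, it stays dissociated when $p$ is appended. Hence a maximal dissociated subset of $A$ generates every element of $A$.

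We use the following known results.

\begin{fact}[R\"acke~\cite{Racke}; in this form, {\cite[Lemma 2.1]{DSTV}}]\label{fact:racke}
One can compute in polynomial time a distribution over polynomially many trees on the vertex set $V$, with nonnegative edge capacities, that has the following property. If $c_T(C)$ is the capacity of the edges of $T$ leaving $C$, then for all $C\subseteq V$ we have $w(\delta(C))\le c_T(C)$ for every $T$, and $\mathbb E_T\,c_T(C)\le O(\log n)\,w(\delta(C))$.
\end{fact}

\begin{fact}[Steinitz lemma~\cite{GS}, applied after subtracting the mean]\label{fact:steinitz}
Any $m$ vectors in $\Z^D$ of $\ell_\infty$ norm at most $H$ can be ordered in polynomial time so that, for each $j$, the sum of the first $j$ is within $\ell_\infty$ distance $2DH$ of $j/m$ times the total.
\end{fact}

\begin{fact}[see~\cite{Schrijver}]\label{fact:chordal}
For subtrees $P_1,\dots,P_m$ of a tree, the polytope $\{y\ge0:\sum_{i:v\in P_i}y_i\le1\text{ for all }v\}$ is integral.
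\end{fact}

Fact~\ref{fact:chordal} holds because subtrees have the Helly property and a chordal, hence perfect, intersection graph.

\section{Warmup: Equal Shares from Switches}\label{sec:warmup}

Let $\Gamma\subseteq\Z^{k+1}$ have at most $d$ elements, and let $\Pi$ be a finite set of items. Each item $i$ has coordinates $\phi(i)\in\{-1,0,1\}^\Gamma$ and profile $a(i)=\sum_{g\in\Gamma}\phi_g(i)\,g$. Extend $\phi$ and $a$ additively to sets of items. A \emph{$g$-switch} is a pair $(U,U')$ of disjoint subsets of $\Pi$, with at most $2d^3$ items in total, such that $a(U)-a(U')=g$. Put $Q=52d^5$.

\begin{lemma}\label{lem:shares}
Let $B$ be a positive integer and let $\kappa\in\Z^\Gamma$ satisfy $\|\phi(\Pi)-B\kappa\|_\infty\le3d^5$. Suppose that for each $g\in\Gamma\cup-\Gamma$ we are given $QB$ $g$-switches, and that no two switches share an item. Then we can find in polynomial time $B-1$ disjoint subsets of $\Pi$, each with profile exactly $p=\sum_g\kappa_g\,g$.
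\end{lemma}

\begin{proof}
We first spread all items evenly over $B$ bins, and then remove the error with the switches. This works because the error does not grow with the number of switches.

Order the $m$ items outside the switches by applying Fact~\ref{fact:steinitz} to their coordinates. Fill the bins in this order so that, for each $t$, the first $t$ bins receive $\lfloor tm/B\rfloor$ items.

For each $g$, order the $g$-switches by applying Fact~\ref{fact:steinitz} to the vectors $(\phi(U),\phi(U'))$. Each prefix deviates from its proportional share by at most $2\cdot2d\cdot2d^3=8d^4$. Cut this order into $B$ blocks of $Q$ switches. For a switch in block $t$, put $U$ in bin $t$ and $U'$ in bin $t+1$, where bin $B+1$ means bin $1$.

Fix $1\le t<B$ and let $\Pi_t$ be the union of the first $t$ bins. We compare $\phi(\Pi_t)$ with $(t/B)\phi(\Pi)$ in the $\ell_\infty$ norm.
\begin{itemize}
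\item The items outside the switches contribute an error of at most $2d+1$.
\item For each of the at most $2d$ values of $g$, the set $\Pi_t$ contains the sets $U$ of blocks $1,\dots,t$, the sets $U'$ of blocks $1,\dots,t-1$, and the sets $U'$ of block $B$. Each of these three is a prefix or a suffix, so together they contribute an error of at most $24d^4$.
\end{itemize}
Thus the integer vector $e_t=\phi(\Pi_t)-t\kappa$ satisfies
\[
\|e_t\|_\infty\le(2d+1)+48d^5+3d^5\le Q,
\qquad\text{and}\qquad
a(\Pi_t)=tp+\sum_{g\in\Gamma}e_{t,g}\,g .
\]

To \emph{flip} a switch is to exchange the bins of $U$ and $U'$. Flipping a $g$-switch of block $t$ subtracts $g$ from $a(\Pi_t)$ and changes no other $\Pi_{t'}$. For each $t<B$ and $g\in\Gamma$, flip $|e_{t,g}|$ switches of block $t$: use $g$-switches if $e_{t,g}>0$, and $(-g)$-switches otherwise. Now $a(\Pi_t)=tp$ for all $t<B$, so each of the first $B-1$ bins has profile $p$.
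\end{proof}

\section{Generalization}

We round fractional clusterings of trees in Section~\ref{sec:trees}, apply this to arbitrary graphs in Sections~\ref{sec:general} and~\ref{sec:other}, and prove the lower bounds in Section~\ref{sec:hard}.

\subsection{Trees}\label{sec:trees}

Fix a tree $T$ on $V$ with nonnegative capacities, and write $c=c_T$. A \emph{piece} is a nonempty vertex set that is connected in $T$. For a multiset $S$ of pieces, let $a(S)$, $\pi(S)$ and $c(S)$ be the sums over its members. A \emph{bundle} is a nonempty multiset $S$ of pieces with $a(S)\in\mathcal K$ and $\pi(S)\le M$. Its pieces may overlap. Every fair cluster $C$ gives a bundle, namely the components of $T[C]$, with the same profile and capacity as $C$.

A \emph{weighting} $z$ gives each bundle a value $z_S\ge0$, and is stored by listing its support. Its \emph{mass} is $|z|=\sum_Sz_S$. We write $a(z)=\sum_Sz_Sa(S)$ and $c(z)=\sum_Sz_Sc(S)$. The \emph{load} of a vertex $v$ is $\sum_Sz_Sm_v(S)$, where $m_v(S)$ counts the pieces of $S$ that contain $v$.

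\begin{theorem}[Rounding]\label{thm:round}
Let $z$ be a weighting with all loads at most $1$. We can efficiently find disjoint sets $C_1,\dots,C_r\subseteq V$, with $r\ge0$, and a decomposition $z=z^0+z^1+\dots+z^r$ into weightings, such that
\begin{enumerate}
\item[(i)] $a(C_i)=a(z^i)$ for $1\le i\le r$;
\item[(ii)] $\min\{1,|z|\}\le|z^i|\le L$ for $0\le i\le r$;
\item[(iii)] $\sum_{i=1}^rc(C_i)\le c(z)$.
\end{enumerate}
\end{theorem}

Since $\mathcal K$ is a convex cone, (i) makes every $C_i$ fair. Algorithm~\ref{alg:round} outlines the procedure. It splits $z$ into a few \emph{levels} and applies Lemma~\ref{lem:shares} to each.

\begin{algorithm}[ht]
\caption{Exact Rounding on a Tree}\label{alg:round}
\begin{algorithmic}[1]
\STATE $\Delta\leftarrow2^{17}d^{12}$, \ $\bar z\leftarrow z$, \ $\ell\leftarrow0$
\WHILE{$|\bar z|\ge\Delta$}
\STATE $\ell\leftarrow\ell+1$, \ $N_\ell\leftarrow|\bar z|$, \ $B_\ell\leftarrow\lfloor N_\ell/\Delta\rfloor$
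\STATE Apply Lemma~\ref{lem:level} to $\bar z$ and $B_\ell$ to get a level $(x^\ell,\Gamma_\ell,\phi_\ell,\kappa_\ell)$
\STATE $\bar z\leftarrow\bar z-x^\ell$
\ENDWHILE
\STATE Choose disjoint pieces for all levels by Lemma~\ref{lem:bags}, and form switches from them
\STATE Apply Lemma~\ref{lem:shares} to each level $\ell$ and output the resulting $B_\ell-1$ sets
\end{algorithmic}
\end{algorithm}

\paragraph{Forming levels.}
Let $A(z)$ be the set of profiles of pieces that occur in the support of $z$. For $X\subseteq\Z^{k+1}$, call a bundle \emph{bad} if one of its pieces has its profile outside $X$. Let $\bad_X(z)$ be the mass of the bad bundles. We first pass to a weighting whose profiles can still be expressed after any small part of it is ignored.

\begin{lemma}\label{lem:robust}
Given $z$ of mass $N>0$, we can efficiently find $u\le z$ with $|u|\ge N/2$ such that, for every $X$,
\[
\bad_X(u)<\frac N{2d^2}\quad\Longrightarrow\quad A(u)\subseteq\gen X{2d^2}.
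\]
\end{lemma}

\begin{proof}
We construct weightings $z=u^0\ge u^1\ge\dots\ge u^d$. To obtain $u^{i+1}$, start from $u^i$ and repeat the following step. Take a maximal dissociated subset of the profiles of pieces in the current support. For each of its members, select a bundle in the support that has a piece with this profile. Decrease all the selected bundles by the same amount, until one of them reaches zero or the amounts of the steps since $u^i$ add up to $N/(2d^2)$. In the second case, stop.

Every step but the last shrinks the support. Each step selects fewer than $d$ bundles, so $|u^i|-|u^{i+1}|\le N/(2d)$. The mass therefore never falls below $N/2$.

Write $A_i=A(u^i)$. We claim that $A_i\subseteq\gen{A_{i+1}}{2d}$ for some $i<d$. Otherwise, for each $i$ there is $p\in A_i$ outside $\gen{A_{i+1}}{2d}$. For $r\le d$, the sets $\gen{A_{i+1}}r$ and $p+\gen{A_{i+1}}r$ are then disjoint subsets of $\gen{A_i}{r+1}$. This gives
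\[
|\gen{A_0}d|\ge2\,|\gen{A_1}{d-1}|\ge\dots\ge2^d,
\]
contradicting~\eqref{eq:count}. Find such an $i$ by dynamic programming over vectors, and return $u=u^i$.

Suppose $\bad_X(u^i)<N/(2d^2)$. Then some step between $u^i$ and $u^{i+1}$ selected no bad bundle, since otherwise the bad bundles would have lost more mass than they had. The dissociated set of that step lies in $X$ and generates every element of $A_{i+1}$. Hence $A_{i+1}\subseteq\gen Xd$, and so $A_i\subseteq\gen X{2d^2}$.
\end{proof}

Next we introduce coordinates and make their total divisible by the number of bins. A map $\phi$ on profiles of pieces extends additively to bundles and linearly to weightings.

\begin{lemma}\label{lem:level}
Given $z$ of mass $N$ and an integer $1\le B\le N/(16d^5)$, we can efficiently find a weighting $x\le z$ with $|x|\ge N/10$, a set $\Gamma$ of fewer than $d$ profiles, a map $\phi:A(x)\to\{-1,0,1\}^\Gamma$, and $\kappa\in\Z^\Gamma$, such that
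\begin{enumerate}
\item[(a)] $p=\sum_{g\in\Gamma}\phi_g(p)\,g$ for every $p\in A(x)$;
\item[(b)] $\phi(x)=B\kappa$;
\item[(c)] for every $X$, if $\bad_X(x)<N/(16d^2)$ then $\Gamma\subseteq\gen X{2d^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $u$ from Lemma~\ref{lem:robust}. Let $\Gamma$ be a maximal dissociated subset of $A(u)$, and fix a map $\phi$ on $A(u)$ satisfying (a). Start with $u'=u$.

Let $W$ be the real span of the vectors $\phi(S)$ with $u'_S>0$. Give $W$ the norm whose unit ball is
\[
\Bigl\{\sum_St_S\,u'_S\,\phi(S):\ |t_S|\le1\text{ for all }S\Bigr\}.
\]
This norm can be evaluated by linear programming. The dual norm of a functional $f$ is $\sum_Su'_S|f(\phi(S))|$. By Auerbach's lemma, $W$ has a basis of unit vectors whose coordinate functionals $f_j$ have dual norm $1$. Therefore
\[
\sum_Su'_S\,\|\phi(S)\|\le\sum_j\sum_Su'_S\,|f_j(\phi(S))|=\dim W<d .
\]
Call a bundle in the support \emph{light} if $\|\phi(S)\|\le4d^4/N$. The other bundles have mass at most $N/(4d^3)$. If the vectors of the light bundles do not span $W$, delete the other bundles from $u'$ and repeat with the new space and norm. The dimension drops each time, so the total mass deleted is at most $N/(4d^2)$.

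At the end, choose a basis of $W$ consisting of vectors $\phi(S_j)$ of light bundles. Write $\phi(u')/(2B)=\sum_j\alpha_j\phi(S_j)$ and set $\kappa=\sum_j\lceil\alpha_j\rceil\phi(S_j)$. Then
\[
\bigl\|B\kappa-\tfrac12\phi(u')\bigr\|\le B\cdot d\cdot\frac{4d^4}N\le\frac14 .
\]
By the definition of the norm, there is a weighting $x$ with $u'/4\le x\le3u'/4$ and $\phi(x)=B\kappa$. A linear program finds it. This proves (b), and $|x|\ge\frac14\bigl(\frac N2-\frac N{4d^2}\bigr)\ge N/10$.

Finally, $\bad_X(u)\le4\bad_X(x)+N/(4d^2)$. So (c) follows from Lemma~\ref{lem:robust} and $\Gamma\subseteq A(u)$.
\end{proof}

In Algorithm~\ref{alg:round} the initial mass is at most $n$, and each level takes at least a tenth of what remains. Hence there are at most $\log_{10/9}n\le d$ levels.

\paragraph{Choosing disjoint pieces.}
An \emph{item} of level $\ell$ is a pair $(P,\ell)$, where $P$ is a piece that occurs in the support of $x^\ell$. It has the vertices, profile and capacity of $P$, and the coordinates $\phi_\ell(a(P))$. A \emph{fractional packing} is a nonnegative vector on the items such that the items containing any one vertex have total value at most $1$. A \emph{packing} is an integral one, that is, a set of disjoint items. For a nonnegative vector $\rho$ on the items, $|\rho|$ is the sum of its entries.

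\begin{lemma}\label{lem:pack}
Let $y$ be a fractional packing, and let $s$ be a linear map from vectors on the items to $\mathbb Q^D$, with $D\le d^2$. We can find in polynomial time a packing $\Pi$ and a vector $\rho\ge0$ with $|\rho|\le d^3$ and $s(\Pi)+s(\rho)=s(y)$.
\end{lemma}

\begin{proof}
We maintain a fractional packing $y'$, a vector $\rho$ with $s(y')+s(\rho)=s(y)$, and at most $d^2$ disjoint \emph{active} subtrees. Each item in the support of $y'$ either lies inside an active subtree, or avoids all of them and has value $1$. Initially $y'=y$, $\rho=0$, and $T$ is active.

In one round, pick a centroid of each active subtree, and move the values of the items containing a centroid from $y'$ to $\rho$. This adds at most $d^2$ to $|\rho|$. Deleting the centroids splits the active subtrees into components $F_1,\dots,F_m$. Let $R_j$ be the polytope of fractional packings of the items inside $F_j$. Replace $y'$ on these items by a vertex of the polytope obtained from $R_1\times\dots\times R_m$ by requiring that $s(y')$ stay unchanged.

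That vertex lies in a face of $R_1\times\dots\times R_m$ of dimension at most $D$. A face of a product is a product of faces. So for all but at most $D$ indices $j$, the new $y'$ restricts to a vertex of $R_j$, which is integral by Fact~\ref{fact:chordal}. The components where $y'$ is not integral become the active subtrees.

The size of the largest active subtree at least halves in each round. After at most $\log n+1\le d$ rounds none is left, and $\Pi=y'$ is a packing.
\end{proof}

Let $y_{(P,\ell)}$ be the sum over bundles $S$ of $x^\ell_S$ times the multiplicity of $P$ in $S$. Since $\sum_\ell x^\ell\le z$, the vector $y$ is a fractional packing. Let $s$ record the total capacity of the items and, for each level separately, the total of their coordinates. Then $s$ has at most $d(d-1)+1\le d^2-2$ entries. In $s(y)$, the capacity is at most $c(z)$ and the total for level $\ell$ is $B_\ell\kappa_\ell$.

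A packing that nearly preserves $s$ need not contain any switches, so we enrich it. A \emph{bag} of level $\ell$ is a possibly empty set of items of that level whose profiles form a dissociated list. Put $b_\ell=416d^8B_\ell$. Given $b_\ell$ bags of level $\ell$, let $X_\ell$ be the set of vectors generated by at least half of them.

\begin{lemma}\label{lem:bags}
We can efficiently find a packing $\Pi$, a vector $\rho\ge0$, and $b_\ell$ disjoint bags in $\Pi$ for each level $\ell$, such that $s(\Pi)+s(\rho)=s(y)$, $|\rho|\le3d^5$, and $\Gamma_\ell\subseteq\gen{X_\ell}{2d^2}$ for all $\ell$.
\end{lemma}

\begin{proof}
Start with $\Pi$ and $\rho$ from Lemma~\ref{lem:pack}, and with all bags empty. Call level $\ell$ \emph{poor} if its items with profile outside $X_\ell$ have total $y$-value at least $N_\ell/(16d^2)$. This total is at least $\bad_{X_\ell}(x^\ell)$. So if no level is poor, Lemma~\ref{lem:level}(c) gives the required inclusions.

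Give each item in a bag of level $\ell$ the weight $1/b_\ell$, and give all other items weight $0$. Let $\Phi$ be the total weight. There are at most $d$ levels and each bag has fewer than $d$ items, so $\Phi\le d^2$. We show how to increase $\Phi$ by $3/8$ when some level $\ell$ is poor.

Let $Y$ be the set of items of level $\ell$ that have profile outside $X_\ell$ and are in no bag. From $N_\ell\ge2^{17}d^{12}B_\ell$ we get $N_\ell/(16d^2)\ge17d^2b_\ell$. The bags of this level hold at most $db_\ell$ items, each of $y$-value at most $1$. Hence $y(Y)\ge16d^2b_\ell$.

Let $\eta=1/(16d^2)$. Apply Lemma~\ref{lem:pack} to the fractional packing $(1-\eta)\Pi+\eta y$, with two entries added to $s$: the total weight, and the total value on $Y$. Let $\Pi',\rho'$ be the result. Replace $\Pi$ by $\Pi'$ and $\rho$ by $\rho'+(1-\eta)\rho$. This preserves $s(\Pi)+s(\rho)=s(y)$. Now update the bags in two steps.
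\begin{itemize}
\item Remove from all bags the items that are not in $\Pi'$. The weight that remains is at least $(1-\eta)\Phi-d^3/\min_{j}b_{j}\ge\Phi-1/8$.
\item The packing $\Pi'$ contains at least $\eta\,y(Y)-d^3\ge b_\ell/2$ items of $Y$. For each of them, more than half of the bags of level $\ell$ fail to generate its profile, and the removals do not change this. So we can greedily insert $b_\ell/2$ of these items into distinct bags while keeping the bags dissociated. This adds $1/2$ to $\Phi$.
\end{itemize}
There are thus at most $8d^2/3$ iterations, and at the end $|\rho|\le(8d^2/3+1)d^3\le3d^5$. Each bag generates at most $3^d=M^{O(k)}$ vectors, so the sets $X_\ell$ can be listed efficiently.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Take $\Pi$, $\rho$ and the bags from Lemma~\ref{lem:bags}, and fix a level $\ell$.

To build a $g$-switch for $g\in\Gamma_\ell\cup-\Gamma_\ell$, write $g$ as a signed sum of at most $2d^2$ elements of $X_\ell$. For each term, take an unused bag that generates it. This writes $g$ as a signed sum of the profiles of at most $2d^3$ distinct items. Let $U$ be the items with a plus sign and $U'$ those with a minus sign.

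Building $QB_\ell$ switches for each $g$ takes at most $2d\cdot QB_\ell\cdot2d^2=b_\ell/2$ bags in total. Every element of $X_\ell$ is generated by at least $b_\ell/2$ bags, so a suitable unused bag is always available.

The total of the coordinates of the level-$\ell$ items in $\Pi$ differs from $B_\ell\kappa_\ell$ by at most $|\rho|\le3d^5$ in each entry. Lemma~\ref{lem:shares} therefore gives $B_\ell-1$ disjoint sets of items. By Lemma~\ref{lem:level}(a,b), each has profile $a(x^\ell)/B_\ell$. For each of these sets, let $C_i$ be the union of its pieces and let $z^i=x^\ell/B_\ell$. This proves (i). The sets $C_i$ of all levels are disjoint because $\Pi$ is a packing.

What remains of $z$ is $z^0=\bar z+\sum_\ell x^\ell/B_\ell$. We have $\Delta/10\le|x^\ell|/B_\ell\le2\Delta$ and $|\bar z|<\Delta$, so $|z^0|\le(2d+1)\Delta\le L$. If there is a level then $|z^0|\ge1$, and otherwise $z^0=z$. This proves (ii).

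For (iii), the capacity leaving a union of pieces is at most the sum of their capacities. Also $c(\Pi)\le c(y)\le c(z)$, since $\rho\ge0$.

Finally, all numbers have polynomial length if we take vertex solutions of the linear programs. Earlier fractional values enter only the right-hand sides (in Lemma~\ref{lem:level}, use $t_Su'_S$ as the variables). So each step multiplies the common denominator by a number of fixed polynomial length.
\end{proof}

\subsection{General Graphs}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each tree $T$ of Fact~\ref{fact:racke}, solve the linear program
\begin{equation}\label{eq:lp}
\min\ \sum_Sz_S\bigl(c(S)+\lambda L\,\pi(S)^2\bigr)
\quad\text{subject to}\quad
\sum_Sz_S\,m_v(S)=1\ \ \forall v\in V,\qquad z\ge0 .
\end{equation}
Its dual has a price $\theta_v$ for each vertex. To separate over the dual, it suffices to minimize $c(S)-\sum_v\theta_vm_v(S)$ over the bundles of each given profile. This quantity is additive over pieces. A dynamic program on $T$, which adds the children of a vertex one at a time, finds the best piece for each top vertex and each of the $(M+1)^{k+1}$ profiles. A knapsack dynamic program then finds the best multiset of pieces for each profile. So the ellipsoid method efficiently returns an optimal $z$.

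Apply Theorem~\ref{thm:round} to $z$, and let $C_0=V\setminus(C_1\cup\dots\cup C_r)$. All loads equal $1$, so $a(z)=a(V)$ and hence $a(C_0)=a(z^0)$. Thus $C_0,\dots,C_r$ is a fair clustering.

Every cut edge leaves some $C_i$ with $i\ge1$. By Fact~\ref{fact:racke} and (iii), the cut is at most $c(z)$. By the Cauchy--Schwarz inequality and (ii),
\[
\pi(C_i)^2=\Bigl(\sum_Sz^i_S\,\pi(S)\Bigr)^2\le L\sum_Sz^i_S\,\pi(S)^2\qquad(0\le i\le r).
\]
Summing over $i$, the cost of the clustering is at most the value of~\eqref{eq:lp}. We return the cheapest clustering over all trees.

Let $\C$ be any fair clustering. By Fact~\ref{fact:racke}, some tree has $\sum_{C\in\C}c_T(C)\le O(\log n)\cut(\C)$. For that tree, giving value $1$ to the bundle of each cluster of $\C$ is a feasible solution of~\eqref{eq:lp}. Its value is at most the bound in the theorem.
\end{proof}

\subsection{Bounded Clusters and Normalized Cut}\label{sec:other}

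\begin{proof}[Proof of Theorem~\ref{thm:other}]
Both linear programs below are solved in the same way as~\eqref{eq:lp}, for every tree.

(a) Allow only bundles with $\pi(S)\le\sigma$, and minimize $c(z)$ subject to all loads being $1$. Round as above. Then $\pi(C_i)\le\sigma|z^i|\le L\sigma$ for all $i\ge0$. For the best tree, the cut is $O(\log n)\cut(\C)$.

(b) For some power of two $\sigma\le M$, at least $h/\log2M$ clusters of the promised clustering have weight in $[\sigma,2\sigma)$. Their boundaries have total weight at most $2\sigma\nu$. Let $\tilde z$ be the restriction of $z$ to bundles with weight in this range. Minimize $c(\tilde z)$ subject to all loads of $z$ being $1$ and $|\tilde z|\ge h/\log2M$. For the right $\sigma$ and tree, $c(\tilde z)\le O(\log n)\,\sigma\nu$.

Apply Theorem~\ref{thm:round} to $\tilde z$, and let $C_0$ be the rest of $V$. It is fair, because $a(C_0)=a(z-\tilde z)+a(z^0)$. By (ii) there are $r+1\ge|\tilde z|/L$ clusters. If $r=0$, the normalized cut is zero. Otherwise every $z^i$ has mass at least $1$, so every cluster has weight at least $\sigma$. The boundaries have total weight at most $2c(\tilde z)$, so the normalized cut is $O(\log n)\,\nu$. We return the best result over all trees and all $\sigma$ for which the program is feasible.
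\end{proof}

\subsection{Hardness}\label{sec:hard}

We start from 3-dimensional matching. There are three classes of $q$ elements and a family of triples, each with one element from each class. Every element lies in at least one and at most a constant number of triples. Petrank~\cite{Petrank} showed that for some constant $\gamma>0$ it is NP-hard to distinguish instances with a perfect matching (\emph{yes}) from instances in which every matching has at most $(1-\gamma)q$ triples (\emph{no}).

\paragraph{A constant gap.}
We use a vector form of the reduction to \textsc{4-Partition}~\cite{GJ}. Take a unit vector $e_u$ for each element $u$, and two more unit vectors $f_1,f_2$. A triple $\{u,u',u''\}$ gives an object with vector $-e_u-e_{u'}-e_{u''}$. An element $u$ in $j$ triples gives $j$ objects, its \emph{copies}, with vector $e_u$. Mark one copy of each element, and add $f_1$, $f_2$ or $-f_1-f_2$ to its vector according to its class. Let $I$ be the set of all objects and let $N=|I|=O(q)$. The vectors sum to zero.

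A zero-sum set with $j$ triple objects has $j$ copies from each class, so its size is $4j$. A zero-sum set of size $4$ consists of a triple and one copy of each of its elements, where either all three copies are marked or none is.

In the yes case, $I$ splits into zero-sum sets of size $4$: give the marked copies to the triples of the matching. In the no case, any partition of $I$ into zero-sum sets puts at least $3\gamma q$ marked copies in parts of size at least $8$. So there is a constant $\delta>0$ such that every such partition satisfies
\begin{equation}\label{eq:gap}
\mathbb E_{x\in I}\,\min\{3,\log|Z(x)|\}\ge2+\delta,
\end{equation}
where $Z(x)$ denotes the part containing $x$.

\paragraph{Amplifying the gap.}
A \emph{line} in $I^t$ is a set of $N$ points that agree outside one position. Let $\Lambda_j(x)$ be the line through $x$ in direction $j$. Give every line its own block of $3q+2$ coordinates, so that there are $m=N^{O(t)}$ coordinates in all. For $x\in I^t$, let $v(x)$ have the vector of $x_j$ in the block of $\Lambda_j(x)$ for each $j$, and zeros elsewhere. Then $v(x)\in\{-1,0,1\}^m$ has at most $3t$ nonzero entries. A subset of $I^t$ is zero-sum if and only if its intersection with every line is zero-sum as a subset of $I$. In particular $I^t$ is zero-sum.

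\begin{lemma}\label{lem:amplify}
In the yes case, $I^t$ splits into zero-sum sets of size $4^t$. In the no case, consider any partition of $I^t$ whose parts of size at most $8^t$ are zero-sum. Then $\mathbb E_{x\in I^t}|Z(x)|\ge2^{\delta t}\,4^t$.
\end{lemma}

\begin{proof}
In the yes case, take products of the sets of size $4$.

In the no case, merge all parts larger than $8^t$ into one. All parts of the new partition are zero-sum. Let $\hat Z(x)$ be the new part of $x$. We claim that each original part $Z$ satisfies
\[
\log|Z|\ge\sum_{j=1}^t\mathbb E_{x\in Z}\,\min\{3,\log|\hat Z(x)\cap\Lambda_j(x)|\}.
\]
\textbf{Case 1:} $|Z|>8^t$. The left side exceeds $3t$, and the right side is at most $3t$.

\noindent\textbf{Case 2:} $|Z|\le8^t$. Then $\hat Z(x)=Z$ for $x\in Z$. For $x$ uniform in $Z$, the chain rule for entropy gives
\[
\log|Z|=H(x)\ge\sum_jH\bigl(x_j\mid(x_i)_{i\ne j}\bigr)=\sum_j\mathbb E\log|Z\cap\Lambda_j(x)|.
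\]

Average the claim over the parts, weighted by size, and apply~\eqref{eq:gap} on each line. This gives $\mathbb E\log|Z(x)|\ge(2+\delta)t$. Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We represent the points of $I^t$ by disjoint paths of equal length and set $\lambda=1/n^2$. The single cluster $V$ costs $1$, and any clustering that cuts an edge costs more. So we may assume that clusters are unions of paths. The cost is then proportional to $\mathbb E_x|Z(x)|$. We color the paths so that zero-sum sets are fair and fair sets of at most $8^t$ paths are zero-sum. Lemma~\ref{lem:amplify} then gives a gap of $2^{\delta t}$.

(a) Let $h=3t\,8^t$ and $R=2hm^h+1$. For $v\in\Z^m$ define
\[
\mu_r(v)=\sum_{i=1}^mv_i\,i^r,\qquad\psi(v)=\sum_{r=0}^{h-1}\mu_r(v)\,R^r .
\]
Suppose $v$ is a sum of at most $8^t$ vectors $v(x)$, and $\psi(v)=0$. Then $\|v\|_1\le h$, so $|\mu_r(v)|<R/2$ for all $r<h$. It follows that all these $\mu_r(v)$ vanish. Since $v$ has at most $h$ nonzero entries and Vandermonde matrices are nonsingular, $v=0$.

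Let $F=1+\max_x|\psi(v(x))|$, which is at most $m^{O(h^2)}$. The path of $x$ gets $F+\psi(v(x))$ red and $F-\psi(v(x))$ blue vertices. Since $\psi$ is linear, this coloring has both required properties. Its size satisfies $\log n=O(t^3\,64^t\log N)$.

For constant $t$ the reduction is polynomial, and the gap is an arbitrarily large constant. For $t=\lceil\log\log N\rceil$ we have $\log n=O(\log^8N)$. The gap is then at least $(\log N)^\delta$, which exceeds $(\log n)^{\delta/9}$ for large $N$.

(b) Use two colors $i^+$ and $i^-$ for each coordinate $i$. The path of $x$ gets $1+v_i(x)$ vertices of color $i^+$ and $1-v_i(x)$ vertices of color $i^-$. A union of paths is fair if and only if it is zero-sum. For $t=\lceil\log^{1/\varepsilon}N\rceil$ we have $\log n=O(t\log N)=O(t^{1+\varepsilon})$. So the gap exceeds $2^{\log^{1-\varepsilon}n}$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cliques}]
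Take an instance $x_1,\dots,x_{3m}\in(\tau/4,\tau/2)$ of \textsc{3-Partition} with sum $m\tau$, where $\tau$ is polynomial in $m$~\cite{GJ}. Let $F=(4m\tau)^{\lceil2/\varepsilon\rceil}$. The graph consists of a red clique of size $x_i$ for each $i$, and $m$ large cliques, each with $F$ red and $F+\tau$ blue vertices. Set $\lambda=1/n^2$. Cutting an edge costs more than the single cluster $V$, so we may assume that no clique is split.

A 3-partition gives a fair clustering of cost at most $\lambda m\tau(2F+2\tau)\le4\lambda m\tau F$. Conversely, every fair cluster contains a large clique, and if each contains exactly one then the red cliques form a 3-partition. So if there is no 3-partition, some cluster contains two large cliques and the cost is at least $4\lambda F^2$. The gap is $F/(m\tau)>F^{1-\varepsilon/2}$. Since $n\le4mF\le F^{1+\varepsilon/2}$, it exceeds $n^{1-\varepsilon}$.
\end{proof}

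\section{Conclusions}

With a fixed number of colors, exactly fair correlation clustering of an arbitrary network can be approximated within a polylogarithmic factor, and such a factor is necessary unless NP has quasi-polynomial algorithms. The constants in our algorithm are too large for practical use, and the exponents in the upper and lower bounds are far apart. It remains open whether $O(\log n)$ is achievable, and whether the number of clusters in Theorem~\ref{thm:other}(b) can be preserved up to a constant factor.

\end{document}
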